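# Deterministic and Almost Universally Optimal Distributed Laplacian Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a *deterministic* CONGEST algorithm that solves a Laplacian system to accuracy $\varepsilon$ in $n^{o(1)}\,\mathrm{SQ}(G)\log(1/\varepsilon)$ rounds. Here $G$ is any connected $n$-node network with polynomially bounded integer weights, and $\mathrm{SQ}(G)$ is its shortcut quality. The nodes need no knowledge of the topology.

The solver of Anagnostides ⓡ Lenzen ⓡ Haeupler ⓡ Zuzic ⓡ Gouleakis is randomized, and on general networks it attains this bound only when the topology is known. By their lower bound, our algorithm is optimal on every network up to a factor $n^{o(1)}\log(1/\varepsilon)$. We also obtain a deterministic $n^{o(1)}\log(1/\varepsilon)$-round solver in the HYBRID model.

The main ingredient is a deterministic way of shrinking a graph to a much smaller low-congestion minor while approximately preserving its electrical behavior.

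## 1 Introduction

Laplacian solvers underlie many of the fastest known algorithms for flows, cuts and paths. Forster, Goranci, Liu, Peng, Sun and Ye [FGL+21] brought them to the CONGEST model with an algorithm running in $n^{o(1)}(\sqrt n+D)\log(1/\varepsilon)$ rounds, where $D$ is the hop-diameter. Anagnostides ⓡ Lenzen ⓡ Haeupler ⓡ Zuzic ⓡ Gouleakis [ALH+21] then tied the problem to the *shortcut quality* $\mathrm{SQ}(G)$ of the individual network. They proved a lower bound of $\widetilde\Omega(\mathrm{SQ}(G))$ rounds on every $G$. Their main theorem gives three upper bounds:

- $n^{o(1)}\,\mathrm{SQ}(G)\log(1/\varepsilon)$ rounds if the topology is known in advance (Supported-CONGEST);
- $n^{o(1)}\,\mathrm{poly}(\mathrm{SQ}(G))\log(1/\varepsilon)$ rounds in CONGEST;
- $n^{o(1)}\,\delta D\log(1/\varepsilon)$ rounds in CONGEST on networks of minor density $\delta$.

These solvers use randomness at nearly every stage. They sample sparsifiers, run random walks, sketch leverage scores and contract random edges. Their analysis rests on matrix concentration, and it is unclear how a network could evaluate the corresponding pessimistic estimators. So even with deterministic communication primitives, the following question remains.

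> *Does an almost optimal distributed Laplacian solver need randomness?*

We show that it does not. A single deterministic CONGEST algorithm achieves the first of the three bounds, which implies the other two.

### 1.1 Overview of our Contributions and Techniques

Like [ALH+21], we first isolate a communication primitive (Section 3) and then build the solver on it (Section 4).

#### 1.1.1 The Tree Exchange Problem

In a *tree exchange*, pairs of points in a family of overlapping trees swap messages. We solve this problem deterministically in time almost linear in $\mathrm{SQ}(G)$, using a *clustering game*.

One player computes an expander decomposition of a sparse virtual graph. The other adds a matching between different clusters, embedded along short paths. An entropy argument shows that large matchings soon run out. At that point most pairs lie in a common cluster, where expander routing serves them.

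#### 1.1.2 Deterministic Laplacian Solvers

Our main result is the following.

**Theorem 1.1.** *Let $G$ be a connected $n$-node network with integer weights in $[1,\mathrm{poly}(n)]$, and let $0<\varepsilon\le 1/2$. There is a deterministic CONGEST algorithm, with no prior knowledge of the topology, that solves a Laplacian system on $G$ with error $\varepsilon$ in*
$$2^{O(\log^{4/5}n\,\log\log n)}\cdot \mathrm{SQ}(G)\cdot\log(1/\varepsilon)$$
*rounds.*

In particular, the algorithm takes $n^{o(1)}(\sqrt n+D)\log(1/\varepsilon)$ rounds on all networks, and $n^{o(1)}\delta D\log(1/\varepsilon)$ rounds on networks of minor density $\delta$. Messages have $O(\log n)$ bits, however small $\varepsilon$ is. The same solver derandomizes the HYBRID result of [ALH+21].

**Theorem 1.2.** *Under the same assumptions, there is a deterministic HYBRID algorithm that takes $2^{O(\log^{4/5}n\log\log n)}\log(1/\varepsilon)$ rounds.*

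The solver alternates two operations.

*Elimination* removes all but a small fraction of the vertices. Each vertex sparsifies the clique it creates on its own, so no sampling is needed. The result is spectrally accurate, but it has many edges, and each edge stands for a walk. These walks overlap far too heavily for the process to be repeated.

*Bundling* repairs both defects. We prove that potentials vary little, on average, along the entire length of these walks. Intersecting walks may therefore be tied together. The clustering game sorts the walks into polylogarithmically many layers of disjoint connected bundles, and each bundle is replaced by a star. The resulting graph is small, and its congestion as a minor has grown only by a polylogarithmic factor.

### 1.2 Further Related Work

Deterministic Laplacian solvers are known in almost-linear sequential time [CGL+20], in nearly logarithmic space [MRSV17], and in the congested clique [FdV23]. The last result is the closest to ours, but it relies on all-to-all communication. We know of no earlier deterministic CONGEST solver with a sublinear round bound on all low-diameter networks.

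Our elimination step adapts the sparsified Cholesky method [KLP+16]. Sparsifying each clique separately is in the spirit of derandomized squaring [MRSV17], and retaining congested vertices as terminals comes from [FGL+21]. The clustering game is a relative of the cut-matching games in [KKOV07, HHG22]. Common refinements of successive decompositions also appear in [LRW24].

Deterministic near-optimal routing is known when the topology is given [HPR+24]. For unknown topologies, [HRG22] gives a randomized algorithm with polynomial dependence on $\mathrm{SQ}(G)$. Emdin, Guerraoui and Paramonov [EGP26] recently used Sherman's regularizer [She17] to find relaxed flows on paths of length $q$ in $\widetilde O(q)$ rounds. The fractional step of our Lemma 3.4 is a variant of their result. They extract paths by random walks, whereas we round and schedule deterministically.

## 2 Preliminaries

**General notation.** Let $\ell=\log_2 n$, and assume that $n$ exceeds a suitable constant. The symbol $\Gamma$ stands for a quantity of the form $2^{O(\ell^{4/5}\log \ell)}$; the absolute constant may differ between occurrences. A *word* has $\mathrm{polylog}(n)$ bits. We speak of *nodes* and *links* in $G$, and of vertices and edges in other graphs. The *congestion* of a family of walks is the largest number of times an edge is traversed.

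Every weighted multigraph $H$ below contains a fixed *ground* vertex $g$, at which all potentials are zero. Let $L_H$ be the Laplacian with the row and column of $g$ removed, and let
$$\mathcal E_H(x)=x^\top L_Hx=\sum_{e=uv}w_e(x_u-x_v)^2.$$
If $H$ is connected, $L_H$ is positive definite. For $T\ni g$, the Schur complement $\mathbf{SC}(H,T)$ is the quadratic form obtained by minimizing $\mathcal E_H$ over the coordinates outside $T$. Its inverse is the principal submatrix $[L_H^{-1}]_T$.

**Communication models.** In CONGEST, each link carries $O(\log n)$ bits per round, identifiers have $O(\log n)$ bits, and local computation is free. In HYBRID, as in [ALH+21], the identifiers are $1,\dots,n$. Each node may additionally send and receive $O(\log n)$ such messages per round to and from arbitrary nodes.

A *global aggregation* computes the sum or minimum of one word per node. It takes $\widetilde O(D)$ rounds in CONGEST. In HYBRID it takes $\widetilde O(1)$ rounds, using a binary tree on the identifiers.

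**The problem.** Each node knows its incident weights and its entry of a vector $b$ with zero sum, scaled so that $1/\mathrm{poly}(n)\le\|b\|_\infty\le\mathrm{poly}(n)$. It must output its entry of a vector $x$ with $\|x-x^*\|_L\le\varepsilon\|x^*\|_L$. Here $x^*$ is an exact solution and $\|z\|_L^2=\mathcal E_G(z)$. Grounding a node does not affect this guarantee.

**Shortcut quality.** A shortcut of quality $c+d$ for disjoint connected parts $P_i$ consists of subgraphs $H_i$ such that each $G[P_i]\cup H_i$ has diameter at most $d$ and each link lies in at most $c$ of the $H_i$. The parameter $\mathrm{SQ}(G)$ is the best quality for the worst family of parts. It satisfies $D\le \mathrm{SQ}(G)=O(D+\sqrt n)$ and $\mathrm{SQ}(G)=\widetilde O(\delta D)$ [GH16, GH21]. We use the following existential statement.

**Theorem 2.1** ([ALH+21]). *Suppose that each node lies on at most $\rho\le\mathrm{poly}(n)$ paths of a given family. Then the same pairs of endpoints can be joined by paths of length $\widetilde O(\mathrm{SQ}(G))$ and congestion $\widetilde O(\rho\,\mathrm{SQ}(G))$.*

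Indeed, the proof of their Lemma 3.6 lifts the paths to disjoint parts of the $O(\rho)$-layered graph. That graph has shortcut quality $\widetilde O(\mathrm{SQ}(G))$ by their Theorem 3.11, and its shortcuts project to $G$.

**Expanders and sparsifiers.**

**Theorem 2.2** ([CS20]). *Let $W$ be a graph on at most $\mathrm{poly}(n)$ vertices, and let $\xi\ge1/\mathrm{polylog}(n)$. Each of the following takes $\Gamma$ deterministic CONGEST rounds on $W$.*

*(a) Partitioning the vertices into clusters so that at most a $\xi$ fraction of the edges join different clusters, and each non-singleton cluster $C$ is spanned by a subgraph $W_C$ of conductance at least $\phi=2^{-O(\ell^{1/5})}$.*

*(b) Delivering words within the graphs $W_C$, if each vertex is the source and destination of $O(1)$ words.*

Part (b) follows from their Theorem 1.2. Part (a) is the trade-off stated with their Theorem 1.1. For $\sqrt{\log\ell/\ell}\le\gamma<1$, it gives $\xi^{-O(1)}n^{O(\gamma)}$ rounds and $\phi=\xi^{O(1)}\ell^{-O(1/\gamma)}$. We take $\gamma=\ell^{-1/5}\log\ell$.

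Each $W_C$ has diameter $O(\ell/\phi)$, so a cluster can be named by its least identifier. By Cheeger's inequality, every vector $y$ satisfies
$$\min_{c\in\mathbb R}\sum_{h\in C}(y_h-c)^2\le 2\phi^{-2}\sum_{hh'\in E(W_C)}(y_h-y_{h'})^2. \tag{1}$$

**Theorem 2.3** ([BSS12]). *For $0<\eta<1$, a weighted graph with $d$ vertices and Laplacian $M$ has a reweighted subgraph with $O(d/\eta^2)$ edges whose Laplacian $M'$ satisfies $(1-\eta)M\preceq M'\preceq M$.*

**Fixing a seed.** We use conditional expectations in the following form; see [CPS17].

**Fact 2.4.** *Suppose that each node $v$ knows an integer function $Y_v$, bounded by $\mathrm{poly}(n)$ in absolute value, of a uniform seed of $\mathrm{polylog}(n)$ bits. With $\mathrm{polylog}(n)$ global aggregations, the nodes can deterministically agree on a seed for which $\sum_vY_v\le\mathbb E\sum_vY_v$.*

The bits are fixed in order, each after summing the two conditional expectations. Seeds of this length suffice for $O(\ell)$-wise independent hashing of $O(\ell)$-bit names.

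## 3 The Tree Exchange Problem

A graph is *$\rho$-embedded* in $G$ if its vertices, called *sites*, are placed at nodes, with at most $\rho$ per node. Each edge must lie inside one node or on the link between the nodes of its ends, with at most $\rho$ edges per link. Nodes know their sites and the incident edges.

**Definition 3.1.** A *tree exchange of load $c$* on a $\rho$-embedded forest is a family of nonempty walks in the forest with congestion at most $c$. Each walk has a distinct $O(\ell)$-bit label. Each end of a walk knows the label and the edge by which the walk leaves it. The goal is for the two ends of every walk to swap a word.

**Theorem 3.2.** *For $c\rho\le\mathrm{poly}(n)$, a tree exchange can be performed deterministically in $c\rho\,\Gamma\,\mathrm{SQ}(G)$ rounds of CONGEST, and in $\widetilde O(c\rho)$ rounds of HYBRID.*

### 3.1 A Clustering Game

Consider $N\le\mathrm{poly}(n)$ *tokens* and a threshold $\theta$ with $1/\mathrm{polylog}(n)\le\theta<1$. An *oracle* receives a partition of the tokens. It returns a matching in which every pair is split by that partition.

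The game starts with the empty graph $W$ on the tokens and repeats three steps.

1. Decompose $W$ by Theorem 2.2(a), and give the partition to the oracle.
2. Stop if the returned matching has fewer than $\theta N$ pairs.
3. Otherwise add the matching to $W$.

We use $\xi=\theta/s^2$, where $s=\lfloor 2\theta^{-1}\log_2N\rfloor+1$.

**Lemma 3.3.** *For every oracle, fewer than $s$ matchings are added.*

*Proof.* Suppose that $M_1,\dots,M_s$ are added. For $0\le j\le s$, let $\mathcal P_j$ be the partition computed after $j$ additions. Let $\mathcal R_j$ be the common refinement of $\mathcal P_j,\dots,\mathcal P_s$.

Each $\mathcal P_i$ splits at most $\xi sN/2$ edges of the graph it was computed for. So for $j\ge1$, the partition $\mathcal R_j$ splits at most $\theta N/2$ pairs of $M_j$, and keeps at least $\theta N/2$ together. On the other hand, $\mathcal R_{j-1}$ refines $\mathcal R_j$ and splits every pair of $M_j$.

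In each pair kept together, the class of one token therefore at least doubles from $\mathcal R_{j-1}$ to $\mathcal R_j$. The sum over all tokens of $\log_2(\text{class size})$ grows by at least $\theta N/2$ for each $j$. This sum lies in $[0,N\log_2N]$, which contradicts the choice of $s$. ∎

### 3.2 The CONGEST Model

The oracle is provided by the next lemma, proved in Appendix A.

**Lemma 3.4.** *Suppose that the nodes hold $N\le\mathrm{poly}(n)$ red and blue tokens. Let $q\le\mathrm{poly}(n)$ be a power of two, and let $\sigma\ge1/\mathrm{polylog}(n)$. Let $k$ be the largest number of disjoint red–blue pairs that can be joined by paths of length and congestion at most $q$.*

*In $\widetilde O(q+D)$ deterministic rounds one can find at least $(k-\sigma N)/2$ disjoint red–blue pairs, with a schedule that lets all of them swap a word in $\widetilde O(q)$ rounds.*

**Lemma 3.5.** *Suppose that the nodes hold at most $\mathrm{poly}(n)$ tokens with $O(\ell)$-bit labels, and each label occurs on exactly two tokens, called partners. Suppose that partners can be joined by paths of length and congestion at most $q\le\mathrm{poly}(n)$. Then they can swap a word in $\Gamma\cdot(q+D)$ deterministic rounds, without knowing $q$.*

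*Proof.* First assume that $q$ is a known power of two. Let $N$ be the number of tokens, and let cluster names have $t=O(\ell)$ bits. Play the game with $\theta=1/(16t)$.

For each bit position, the oracle colors the tokens by that bit of their cluster name and applies Lemma 3.4 with $\sigma=1/(8t)$. It returns the largest of these matchings. Since $W$ is a union of $\mathrm{polylog}(n)$ scheduled matchings, a round on $W$ costs $\widetilde O(q)$ rounds on $G$.

Suppose that a partition splits at least $N/4$ of the $N/2$ partner pairs. Then some bit has $k\ge N/(4t)$, so the oracle returns at least $\theta N$ pairs. Hence, when the game stops, more than half of the partner pairs lie within clusters.

Number the tokens of each cluster along a BFS tree of $W_C$. Sort the triples (label, word, number) with Batcher's sorting network, using Theorem 2.2(b) for each of its $O(\ell^2)$ layers. Partners in the same cluster become consecutive. They swap words, which are then routed back by number.

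Remove the served tokens and repeat $O(\ell)$ times. If $q$ is unknown, try $q=1,2,4,\dots$, and test for completion by a global aggregation. ∎

*Proof of Theorem 3.2 for CONGEST.* By Lemma 3.5, it suffices to show that good paths exist. Replace each walk by the forest path between its ends, and take a heavy-path decomposition of the forest. Each path consists of $O(\ell)$ light edges and $O(\ell)$ nonempty subpaths of heavy paths.

The light edges put congestion at most $c\rho$ on any link. A site has at most two heavy edges, so it lies on at most $2c$ of the subpaths. A node therefore lies on at most $2c\rho$ of their images. Shorten the images to simple paths and replace them using Theorem 2.1. This gives $q=\widetilde O(c\rho\,\mathrm{SQ}(G))$. ∎

### 3.3 The HYBRID Model

*Proof of Theorem 3.2 for HYBRID.* Repeatedly let every site with at most two remaining edges take ownership of them and leave, with ties broken by identifier. At least half of the sites of a forest have degree at most two, so this ends after $O(\ell)$ iterations.

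Move the word at each end of a walk to the owner of its first edge. This takes $\widetilde O(c\rho)$ local rounds and leaves at most $4c\rho$ words at any node. Pad to equal loads, and sort by label using Batcher's network on the identifiers $1,\dots,n$, with each comparator merging and splitting two blocks. Partners become consecutive and swap their words. Then reverse all moves. ∎

## 4 Deterministic Laplacian Solvers

Both models are covered by one hypothesis.

**Assumption 4.1.** The model contains CONGEST. For some $Q\ge1$, a global aggregation takes $\Gamma Q$ deterministic rounds, and a tree exchange takes $c\rho\,\Gamma Q$.

**Theorem 4.2.** *Under Assumption 4.1, the Laplacian problem of Section 2 can be solved deterministically in $\Gamma Q\log(1/\varepsilon)$ rounds.*

Theorems 1.1 and 1.2 follow from Theorem 3.2, with $Q=\mathrm{SQ}(G)$ and $Q=1$ respectively. In this section, *fast* means deterministic and within $\Gamma Q$ rounds. All embeddings have $\rho\le\Gamma$. We fix
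$$K=2^{\lceil \ell^{2/5}/\log\ell\rceil},\qquad \zeta=2^{-\lceil 11\ell\rceil}.$$

### 4.1 Low-Congestion Minors

The following is a form of the minor distributions of [FGL+21].

**Definition 4.3.** A weighted multigraph $H$ is a *$\rho$-minor* if it is stored as a $\rho$-embedded graph of the following shape. There are disjoint trees $\mathcal T_v$, one for each vertex $v$ of $H$. For each edge $uv$ of $H$ there is one extra edge between $\mathcal T_u$ and $\mathcal T_v$. The ends of this edge, called *ports*, know its weight.

The next lemma collects standard tree operations; compare [GZ22].

**Lemma 4.4.** *On a $\rho$-embedded forest, the following are fast: rooting every tree, broadcasting and aggregating within every tree, and numbering items held by the sites in preorder. Computing a spanning forest of a $\rho$-embedded graph is also fast.*

*Proof.* Each site orders its edges cyclically. This defines an Euler tour on the directed edges of each tree, where a directed edge is held by its tail. Repeatedly splice a maximal independent set out of each tour, until one element survives. There are $O(\ell)$ phases, each with $O(\log^*n)$ exchanges between consecutive survivors [PR01].

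The stretches between consecutive survivors form a tree exchange of load 2, labeled by their first elements. Recording partial aggregates and undoing the splices gives all prefix aggregates along the tour. These yield the stated tree operations. A spanning forest takes $O(\ell)$ Borůvka phases, in each of which every tree selects its outgoing edge of least identifier. ∎

A vertex of a minor can aggregate its incoming messages, but it may be unable to read them individually. We remove this limitation by splitting vertices.

**Lemma 4.5.** *Given a $\rho$-minor $H$, there is a fast way to split each vertex $v$ into at most $\lceil\deg(v)/K\rceil$ pieces, which partition its ports, with the following properties.*

- *The resulting multigraph $H^\circ$ is a $3\rho$-minor.*
- *The root of each piece of $v$ is a copy of a site of $\mathcal T_v$, placed at the same node.*
- *A round on $H^\circ$, in which the root of every piece sends a separate word across each of its edges, is fast.*

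*Proof.* Number the ports of $\mathcal T_v$ in preorder. Let $I_x$ be the interval of numbers in the subtree of site $x$. Cut the numbers into blocks of $K$ consecutive values, the last possibly shorter. The *top* of a block is the deepest site whose interval contains it. Blocks with the same top form one piece.

For each block, copy the subtree that connects its ports to its top. Glue the copies belonging to one piece at the top. A site $x$ is a non-top site for a block exactly when $I_x$ meets the block without containing it. Such a block contains an endpoint of $I_x$, so there are at most two. Thus each site has at most three copies, and each tree edge at most two. A site determines all of this from its own interval and those of its children.

Every copied edge has at most $K$ ports below it, and a top knows the numbers of its ports. Communication between tops and ports is therefore a tree exchange of load $K$. Crossing the extra edges takes $\widetilde O(\rho)$ rounds. ∎

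### 4.2 The Building Blocks

Call a $\rho$-minor $H$ *admissible* if it is connected, has $m$ edges with $K<m\le n^2$, and has positive integer weights of total at most $2^{\ell^2}$. Vector entries are stored at the roots of the trees $\mathcal T_v$.

#### 4.2.1 Elimination

**Lemma 4.6.** *Let $H$ be admissible. There is a fast construction of a set $T\ni g$ whose vertices have at most $7m/K$ pieces in total, a connected multigraph $\widetilde H$ on $T$, and linear maps $S\succeq0$ and $P$, such that:*

1. *Applying $S$, $P$ or $P^\top$ is fast, and $L_H^{-1}\preceq S+PL_{\widetilde H}^{-1}P^\top\preceq 2L_H^{-1}$.*
2. *The graph $\widetilde H$ has at most $n^3$ edges. Its weights are multiples of $\zeta$, with total at most that of $H$.*
3. *Each edge $h=uv$ of $\widetilde H$ is stored as a walk in $H^\circ$ from a piece of $u$ to a piece of $v$. These walks have length and congestion at most $\Gamma$.*
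4. *For every potential $x$ on $T$ there is a potential $\hat x$ on $V(H)$ with*
$$\sum_h w_h\,\mathrm{osc}_h^2\le \ell\cdot\mathcal E_{\widetilde H}(x).$$
*Here $\mathrm{osc}_h$, for $h=uv$, is the maximum minus the minimum of $x_u$, $x_v$ and the values of $\hat x$ along the walk of $h$.*

*Proof.* **The algorithm.** *Freeze* $g$ and all vertices with more than $K$ edges. The other vertices are *active*, and each consists of a single piece. Let $J=O(\log K\log\ell)=O(\ell^{2/5})$ be an upper bound on the number of steps below. For a large constant $C_0$, put
$$\eta=\frac1{4J},\qquad A=(C_0/\eta^2)^J,\qquad \Delta=2JKA.$$
Write $d_v$ for the current weighted degree. For a set $F$ of active vertices and $\tau\in\{\frac12,1\}$, a *$\tau$-step* does the following.

- Every vertex of $F$ with more than $\Delta$ edges leaves $F$ and is frozen.
- Simultaneously, every $v\in F$ removes weight $\tau w_a$ from each incident edge $a$. It forms a clique whose vertices are its incident edges, with weight $\tau w_aw_b/d_v$ on the pair $\{a,b\}$.
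- The vertex $v$ applies Theorem 2.3 locally, twice: to the pairs in which both edges lead to $F$, and to the remaining pairs.
- Each retained pair becomes a new edge between the far ends of $a$ and $b$. It is a *child* of both, and its walk is the concatenation of theirs.
- All weights are rounded down to multiples of $\zeta$. Loops and edges of weight zero are discarded. If $\tau=1$, the vertices of $F$ are deleted.

A *phase* chooses a set $F$ containing at least $1/32$ of the active vertices, such that each $v\in F$ has weight at most $d_v/5$ into $F$. It then performs $O(\log\ell)$ half-steps, followed by one step with $\tau=1$.

To choose $F$, mark the active vertices pairwise independently with probability $1/16$. Keep a marked vertex $v$ if its weight to marked neighbors is at most $d_v/5$. By Markov's inequality, a vertex is kept with probability at least $\frac1{16}\cdot\frac{11}{16}>\frac1{32}$. Fact 2.4 makes the choice deterministic.

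After $O(\log K)$ phases at most $m/K$ active vertices remain, and we stop. The remaining graph is $\widetilde H$.

**Sizes and walks.** A step multiplies the number of edges by $O(\eta^{-2})$, so there are never more than $Am\le n^3$. Each step therefore freezes at most $2Am/\Delta=m/(JK)$ vertices. The vertices of original degree above $K$ have at most $4m/K$ pieces. Adding $g$, the vertices frozen later and the remaining active vertices gives at most $7m/K$ pieces.

The inequality $M'\preceq M$ in Theorem 2.3 bounds every weighted degree of the sparsifier. Hence, in any step,
$$\text{(remaining weight of }a)+\text{(total weight of the children of }a)\le w_a. \tag{2}$$
This proves item 2.

A step at most doubles the lengths of the walks and multiplies their congestion by at most $2\Delta+1$. Since $(2\Delta+1)^J=2^{O(J^2\log\ell)}\le\Gamma$, item 3 follows.

Each piece stores the names and positions of the walks through it. A new walk is named by its step, its creator and a local index. Sending a word along every walk takes at most length times congestion rounds on $H^\circ$, so it is fast. A vertex of $F$ announces the new weights, names and offsets by sending $O(\Delta)$ words along each incident walk. Thus every step is fast.

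**The algebra of a step.** Let $L=L_j$ and $L_{j+1}$ be the matrices before and after step $j$. Let $X$ be diagonal, with entries $1/d_v$ on $F$ and zero elsewhere. Writing $x_a$ for the potential at the far end of an edge $a$ at $v$, we have
$$\sum_a w_a(x_v-x_a)^2=\frac{(Lx)_v^2}{d_v}+\sum_{\{a,b\}}\frac{w_aw_b}{d_v}(x_a-x_b)^2.$$
So without sparsification and rounding, the step would produce
$$L^*=L-\tau LXL\preceq L.$$
Put $P_j=I-\tau XL$. We claim that
$$L^{-1}=\tau X+P_j(L^*)^{-1}P_j^\top,\qquad (1-2\eta)L^*\preceq L_{j+1}\preceq L^*. \tag{3}$$
For $\tau=1$, we omit the coordinates in $F$ from $L^*$ and the corresponding columns from $P_j$.

We prove (3) by induction, together with three invariants:

- the least eigenvalue of $L_j$ is at least $4^{-j}n^{-5}\ge n^{-6}$;
- each $v\in F$ has weight at most $d_v/5$ into $F$;
- the set $F$ is independent when $\tau=1$.

The eigenvalue bound holds for $j=0$, since $H$ is connected, has weights at least 1, and has at most $n^2+1$ vertices.

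In a half-step, the second invariant gives $\|X^{1/2}LX^{1/2}\|\le6/5$, and hence $L^*\succeq\frac25L$. The identity in (3) follows from $L^*=LP_j$. When $\tau=1$, the matrix $L^*$ is a Schur complement of $L$. Its least eigenvalue is no smaller than that of $L$, and the identity is the block inversion formula.

In both cases sparsification loses at most $\eta L^*$. Rounding removes a Laplacian of norm at most $2\zeta n^3\le2n^{-8}$, which is also at most $\eta L^*$. This proves (3) and the next eigenvalue bound. In particular, $L_{j+1}\succeq L_j/4$ in a half-step.

For the other invariants, let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the weights from $u\in F$ to $F$ and to its complement. Suppose that $\mathrm{in}(u)\le\psi\,\mathrm{out}(u)$ for all $u\in F$. A phase starts with $\psi=1/4$, and freezing preserves the inequality.

A half-step removes all old edges inside $F$. Consider such an edge $a=uv$. Because of the separate sparsification, the children of $a$ created by $v$ that lie inside $F$ have total weight at most $\psi w_a/2$. So the new value of $\mathrm{in}(u)$ is at most $\frac\psi2\mathrm{in}(u)$. Half of $\mathrm{out}(u)$ survives before rounding. At least a quarter survives after it, since $\mathrm{out}(u)\ge\frac45n^{-6}$.

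Thus $\psi$ improves to $2\psi^2$. After $O(\log\ell)$ half-steps we have $\psi\, 2^{\ell^2}<\zeta$. All weights are multiples of $\zeta$, so $F$ is then independent. This completes the induction. Positive definiteness shows that $\widetilde H$ is connected.

**The operators.** Substitute (3) into itself over all steps. This gives
$$P=P_0P_1\cdots,\qquad S=\sum_j\tau_j(P_0\cdots P_{j-1})X_j(P_0\cdots P_{j-1})^\top.$$
The inequalities in item 1 follow from $(1-2\eta)^J\ge1/2$. Each factor is applied by broadcasting in the trees $\mathcal T_v$, sending words along the walks of that step, and summing in the trees.

**Oscillation.** Fix $x$, and let $E=\mathcal E_{\widetilde H}(x)$. Starting from $x$ on the last graph, define $x^{(j)}=P_jx^{(j+1)}$, and put $\hat x=x^{(0)}$.

The identity in (3) gives $P_j(L^*)^{-1}P_j^\top\preceq L_j^{-1}$, or equivalently $P_j^\top L_jP_j\preceq L^*$. Hence every $x^{(j)}$ has energy at most $2E$ with respect to $L_j$. No step increases the energy of a fixed potential. So the restriction of $\hat x$ has energy at most $2E$ in every intermediate graph.

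For an edge $h=uv$ of any of these graphs, let $\nabla_h=|\hat x_u-\hat x_v|$. Let $r_h$ be the largest distance from a value of $\hat x$ on its walk to the interval between $\hat x_u$ and $\hat x_v$. Initially $r_h=0$.

Suppose that $h$ is a child of $a$ and $b$. Every value on the walk of $a$ is within $r_a+\nabla_a$ of the value at its far end, which is an endpoint of $h$. The same holds for $b$. Therefore
$$r_h^2\le(r_a+\nabla_a)^2+(r_b+\nabla_b)^2.$$
By (2), the sum $\sum_hw_hr_h^2$ after a step is at most $\sum_aw_a(r_a+\nabla_a)^2$ before it. So its square root grows by at most $\sqrt{2E}$ per step. In $\widetilde H$ we obtain $\sum_hw_hr_h^2\le2J^2E$.

It remains to compare $x$ with $\hat x$ on $T$. They can differ, because a vertex may be frozen in the middle of a phase. A step with $\tau=1$ changes no surviving coordinate. In a half-step, with $z=x^{(j+1)}$,
$$\sum_vd_v\big(x^{(j)}_v-z_v\big)^2=\tfrac14z^\top L_jXL_jz\le\tfrac12z^\top L_jz\le2z^\top L_{j+1}z\le4E.$$
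The weighted degrees of non-ground vertices never increase. By the triangle inequality, $\sum_{v\in T}d_v(x_v-\hat x_v)^2\le4J^2E$, with degrees taken in $\widetilde H$.

Finally,
$$\mathrm{osc}_h\le2r_h+\nabla_h+|x_u-\hat x_u|+|x_v-\hat x_v|.$$
Thus $\sum_hw_h\mathrm{osc}_h^2=O(J^2)E\le\ell E$. ∎

#### 4.2.2 Bundling

**Lemma 4.7.** *From the output of Lemma 4.6, there is a fast construction of a connected $O(\ell^3\rho)$-minor $H'$ with $T\subseteq V(H')$ and $O(\ell^3m/K)$ edges, such that*
$$L_{\widetilde H}\preceq\mathbf{SC}(H',T)\preceq\kappa L_{\widetilde H},\qquad\kappa=2^{O(\ell^{1/5})}.$$
*Its weights are multiples of $\zeta$, with total at most four times that of $H$.*

*Proof.* **Layers.** Identify the edges of $\widetilde H$ with their walks. Divide them into $O(\ell^2)$ classes, each with weights in an interval $[w,2w)$. Within a class, play the clustering game with the walks as tokens and $\theta=1/4$. A token is run by the first piece of its walk.

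The oracle returns a maximal matching among pairs of walks that lie in different clusters and share a piece. To compute it, go through all triples $(t,i,j)$, where $t$ is a bit position and $i,j$ are positions on a walk. An unmatched walk reports to its $i$-th piece if bit $t$ of its cluster name is 0, and to its $j$-th piece otherwise, provided that this piece exists. Each piece matches as many 0–1 pairs as it can.

A walk reports to at most one piece at a time, so there are no conflicts. Every eligible pair meets for some triple, so the matching is maximal. There are at most $\Gamma$ triples, and two matched tokens communicate along their walks through the shared piece. Hence the game is fast. By Lemma 3.3, $W$ has maximum degree $O(\ell)$.

When the game stops, the walks missed by the last matching form a *layer*. They are more than half of the tokens. By maximality, two walks of a layer that share a piece lie in the same cluster. Repeat with the remaining walks. Each class yields $O(\ell)$ layers, so there are $O(\ell^3)$ layers in all.

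**The graph $H'$.** A *bundle* is a connected component of the subgraph of $H^\circ$ formed by the walks of one layer. All walks in a bundle belong to one cluster.

The vertices of $H'$ are those of $T$, together with a new *center* for each bundle. Consider a piece $p$ of some $v\in T$ and a layer with a walk ending at $p$. Join $v$ to the center of the unique bundle of this layer that contains $p$. The weight of this edge is twice the total weight of the layer's walks ending at $p$. This gives the stated number of edges and total weight.

Vertices of $T$ keep their trees. For each layer, copy the trees of the pieces it visits and the extra edges it uses. Take a spanning forest of this copy by Lemma 4.4; its trees represent the centers. The edge associated with $p$ joins the top of $p$ in $\mathcal T_v$ to its copy, so it lies inside a node. Each layer adds at most $3\rho$ sites per node and $3\rho$ edges per link.

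**The lower bound.** Fix a potential $x$ on $T$. If the center for $h=uv$ has potential $c$, then $h$ contributes
$$2w_h\big[(x_u-c)^2+(x_v-c)^2\big]\ge w_h(x_u-x_v)^2$$
to the energy of $H'$. Thus $L_{\widetilde H}\preceq\mathbf{SC}(H',T)$. Since every center has a neighbor in $T$, the graph $H'$ is connected.

**The upper bound.** Take $\hat x$ from Lemma 4.6(4). Set $y_h=x_u$, where $u$ is the first endpoint of $h$. If $h$ and $h'$ share a piece, comparison with the value of $\hat x$ there gives
$$|y_h-y_{h'}|\le\mathrm{osc}_h+\mathrm{osc}_{h'}.$$
Consider one game, and let $c_C$ be the minimizer in (1) for its final cluster $C$. Since $W$ has degree $O(\ell)$,
$$\sum_C\sum_{h\in C}(y_h-c_C)^2\le O(\ell\phi^{-2})\sum_{h\text{ a token}}\mathrm{osc}_h^2.$$
Give potential $c_C$ to the centers of all bundles from $C$. A walk $h$ of the layer then contributes at most $2w_h[3(y_h-c_C)^2+2\,\mathrm{osc}_h^2]$.

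Weights within a game differ by less than a factor of two, and each walk is a token in $O(\ell)$ games. The total energy is therefore at most
$$O(\ell^2\phi^{-2})\sum_hw_h\mathrm{osc}_h^2\le O(\ell^3\phi^{-2})\,\mathcal E_{\widetilde H}(x).\qquad∎$$

### 4.3 Putting Everything Together

*Proof of Theorem 4.2.* **The chain.** Let $H_0=G$, a 1-minor whose trees are single sites. While $H_i$ has more than $K$ edges, apply Lemmas 4.5–4.7. Let $H_{i+1}$ be the resulting graph $H'$ with its weights divided by $\zeta$.

Each level divides the number of edges by at least $\sqrt K$. The chain thus ends at some $H_r$ with $r=O(\ell^{3/5}\log\ell)$. Throughout, $\rho\le\ell^{O(r)}\le2^{\ell^{4/5}}$, and the total weight is at most $n^{O(r+1)}\le2^{\ell^2}$. So every level is admissible. Every level communicates directly in $G$, so the construction costs add up, to $\Gamma Q$ in total.

**The preconditioner.** All nodes can learn $H_r$, or a vector on it, with $O(K)$ global aggregations. Write $T_i,S_i,P_i$ for the output of Lemma 4.6 on $H_i$. Define
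$$Z_r=L_{H_r}^{-1},\qquad Z_i=\tfrac12\Big(S_i+\zeta^{-1}P_i\,[Z_{i+1}]_{T_i}\,P_i^\top\Big).$$
Lemma 4.7 gives
$$\kappa^{-1}L_{\widetilde H_i}^{-1}\preceq\zeta^{-1}[L_{H_{i+1}}^{-1}]_{T_i}\preceq L_{\widetilde H_i}^{-1}.$$
By induction and Lemma 4.6(1),
$$\kappa_*^{-1}L_G^{-1}\preceq Z_0\preceq L_G^{-1},\qquad \kappa_*=(2\kappa)^r\le\Gamma.$$
An application of $Z_i$ makes a single call to $Z_{i+1}$, so applying $Z_0$ is fast.

**Iteration and precision.** In exact arithmetic, the update $x\leftarrow x+Z_0(b-L_Gx)$ multiplies $\|x-x^*\|_L$ by at most $1-1/\kappa_*$. Starting from $x=0$, we maintain
$$\|x-x^*\|_L\le\omega_t\|x^*\|_L,\qquad\omega_t=\Big(1-\frac1{2\kappa_*}\Big)^t.$$
Each node keeps its entries of $x$ and of the residual $b-L_Gx$ exactly. In iteration $t$ it divides its residual by a common power of two within a factor two of $\omega_t$. The scaled entries have magnitude at most $\mathrm{poly}(n)$.

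Evaluating $Z_0$ involves $\mathrm{polylog}(n)$ elementary linear maps, each of norm at most $2^{\mathrm{polylog}(n)}$. Also, $\|x^*\|_L\ge1/\mathrm{poly}(n)$. So rounding the input and all intermediate values to sufficiently long words changes the rescaled correction by at most $\omega_t\|x^*\|_L/(2\kappa_*)$ in the $L$-norm. This preserves the invariant.

Each entry of the correction is a word times the common scale. Neighbors exchange these words and update their residuals exactly. After $O(\kappa_*\log(1/\varepsilon))$ iterations, $\omega_t\le\varepsilon$. ∎

## 5 Conclusions

For polynomially bounded weights and inverse-polynomial accuracy, randomness and knowledge of the topology together save at most a factor $n^{o(1)}$ in distributed Laplacian solving, on every network.

We do not obtain a polylogarithmic overhead. Our overhead comes from deterministic expander decomposition and routing, from the congestion of the walks, and from the loss at each level of the chain. Whether a deterministic solver can run in $\widetilde O(\mathrm{SQ}(G))\log(1/\varepsilon)$ rounds is left open, even for known topologies.

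## References

- [ALH+21] I. Anagnostides ⓡ C. Lenzen ⓡ B. Haeupler ⓡ G. Zuzic ⓡ T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- [CGL+20] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. arXiv:1910.08025.
- [Coh95] E. Cohen. Approximate max-flow on small depth networks. *SIAM J. Comput.*, 1995.
- [CPS17] K. Censor-Hillel, M. Parter, G. Schwartzman. Derandomizing local distributed algorithms under bandwidth restrictions. DISC 2017.
- [CS20] Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. arXiv:2007.14898.
- [EGP26] G. Emdin, R. Guerraoui, A. Paramonov. Universally optimal CONGEST broadcast. arXiv:2612.30928.
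- [FdV23] S. Forster, T. de Vos. The Laplacian paradigm in deterministic congested clique. arXiv:2304.02315.
- [FGL+21] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. arXiv:2012.15675.
- [GH16] M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II: Low-congestion shortcuts, MST, and min-cut. SODA 2016.
- [GH21] M. Ghaffari, B. Haeupler. Low-congestion shortcuts for graphs excluding dense minors. arXiv:2008.03091.
- [GZ22] M. Ghaffari, G. Zuzic. Universally-optimal distributed exact min-cut. arXiv:2205.14967.
- [HHG22] B. Haeupler, J. Hübotter, M. Ghaffari. A cut-matching game for constant-hop expanders. Preprint, 2022.
- [HHS23] B. Haeupler, D. E. Hershkowitz, T. Saranurak. Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast. arXiv:2111.01422.
- [HPR+24] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein, G. Zuzic. Polylog-competitive deterministic local routing and scheduling. arXiv:2403.07410.
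- [HRG22] B. Haeupler, H. Räcke, M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. STOC 2022.
- [KKOV07] R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
- [KLP+16] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.
- [LMR94] T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
- [LRW24] J. Li, S. Rao, D. Wang. Congestion-approximators from the bottom up. arXiv:2407.04976.
- [MRSV17] J. Murtagh, O. Reingold, A. Sidford, S. Vadhan. Derandomization beyond connectivity: Undirected Laplacian systems in nearly logarithmic space. arXiv:1708.04634.
- [PR01] A. Panconesi, R. Rizzi. Some simple distributed algorithms for sparse networks. *Distributed Computing*, 2001.
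- [She17] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.

## A Omitted Proofs

### A.1 Deterministic Scheduling

A *trail system* of congestion $c$ consists of at most $c$ copies of each link, together with a pairing of some of the incident copies at each node. The pairings arrange the copies into open and closed trails.

**Lemma A.1.** *Let $c,d\le\mathrm{poly}(n)$. In $\widetilde O(c+d+D)$ deterministic rounds one can cut the trails into segments of length less than $2d$, such that of any two distinct consecutive segments at least one has length at least $d$. One also obtains a schedule that moves a word across every segment, in either direction, in $\widetilde O(c+d)$ rounds.*

*Proof.* Suppose first that the segments are given, and each copy knows the name of its segment and its position. We derandomize the random delays of [LMR94]. Round $c$ up to a power of two, and hash the names $O(\ell)$-wise independently to delays in $\{1,\dots,c\}$. A word crosses position $i$ in the slot numbered by its delay plus $i$.

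Copies in the same segment use different slots. So a given link is used by at least $t=O(\ell)$ words in a given slot with probability at most $\binom ct c^{-t}\le1/t!$. For a suitable $t$, the expected number of overloaded link–slot pairs is below one. Fact 2.4 finds a seed for which there are none. The resulting schedule can also be run backwards.

Now start with segments of length one. Call a junction *short* if it joins two distinct segments, both of length less than $d$. Using the current schedule, compute a maximal matching of short junctions in $O(\log^*n)$ exchanges [PR01]. Merge the matched segments, send the new names and positions along the old segments, and compute a fresh schedule.

The matching contains at least a third of the short junctions, and merging creates no new ones. Hence $O(\ell)$ repetitions suffice. ∎

### A.2 Proof of Lemma 3.4

Replace each link by two opposite arcs. For a nonnegative arc vector $f$, let $(Bf)_v$ be inflow minus outflow at $v$. Let $\chi_v$ be the number of blue tokens at $v$ minus the number of red ones. Define
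$$\Phi(f)=\|Bf-\chi\|_1+\|f\|_1/q.$$
The $k$ paths, directed from red to blue, give a vector with entries at most $q$ and $\Phi\le N-k$. Raise its entries to at least $\nu=2^{-\lceil3\ell\rceil}$, and call the result $f^*$. Then $\Phi(f^*)\le N-k+O(1/n)$ and $\|f^*\|_1=O(qN)$.

**Step 1: a fractional solution.** As in [EGP26], we use Sherman's regularizer. Our objective differs slightly, so we give a direct proof with implicit steps.

Let $f_a\in[\nu,q]$ and $y_v\in[-1,1]$. Put $\mu_v=\sum_{a\ni v}f_a$, and define
$$R(f,y)=\sum_v\mu_vy_v^2+18\sum_af_a\Big(\ln\frac{f_a}\nu-1\Big),$$
$$\Psi(\alpha,\beta)=\max_{f,y}\big\{\alpha^\top f+\beta^\top y-R(f,y)\big\}.$$
A maximizer is optimal in each coordinate. For every arc $a=(u,v)$ and every node $v$, it therefore satisfies
$$f_a=\mathrm{clip}_{[\nu,q]}\Big(\nu\, e^{(\alpha_a-y_u^2-y_v^2)/18}\Big),\qquad y_v=\mathrm{clip}_{[-1,1]}\Big(\frac{\beta_v}{2\mu_v}\Big). \tag{4}$$
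In the maximum norm, the map $y\mapsto\ln f$ in (4) is $\frac4{18}$-Lipschitz, and $\ln f\mapsto y$ is 1-Lipschitz. So (4) has a unique solution, which is the maximizer.

Start from $(\alpha,\beta)=(0,0)$. In each step, find a pair $(f,y)$ that satisfies (4) for the *new* state
$$\alpha'=\alpha-B^\top y-\mathbf 1/q,\qquad\beta'=\beta+Bf-\chi,$$
and move to that state.

After this substitution, the map $y\mapsto\ln f$ is $\frac6{18}$-Lipschitz. Where $y_v$ is not clipped, its derivative in $\ln f_a$ for an incident arc $a$ is $\pm f_a/(2\mu_v)-y_vf_a/\mu_v$. So $\ln f\mapsto y$ is $\frac32$-Lipschitz. The composition contracts by $\frac12$. Hence the required pair exists, and $O(\ell)$ exchanges between neighbors compute it to any inverse-polynomial accuracy.

Since $(f,y)$ is the maximizer for the new state, and the terms $y^\top Bf$ cancel,
$$\Psi(\alpha',\beta')\le\Psi(\alpha,\beta)-\|f\|_1/q-\chi^\top y.$$
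The algorithm updates the state exactly, using rounded values of $f$ and $y$ in their ranges. As $\Psi$ is $\mathrm{poly}(n)$-Lipschitz, the inequality still holds up to an additive $1/n$.

Sum it over $t$ steps, and let $\bar f,\bar y$ be the averages of the iterates. Bound the final value of $\Psi$ from below by substituting $f^*$ and $y^*=\mathrm{sign}(B\bar f-\chi)$. This yields
$$\Phi(\bar f)\le\bar y^\top(Bf^*-\chi)+\frac{\|f^*\|_1}q+\frac{\Psi(0,0)+R(f^*,y^*)}t+\frac1n.$$
The first two terms sum to at most $\Phi(f^*)$. Also $\Psi(0,0)\le1$ and $R(f^*,y^*)\le O(qN\ell)$. So $t=O(q\ell/\sigma)$ steps give $\Phi(\bar f)\le N-k+\sigma N/3$.

**Step 2: rounding.** We use bitwise rounding [Coh95], cutting long trails in the spirit of [HHS23]. Cancel opposite arcs, and round down to multiples of $\nu$. This raises $\Phi$ by $O(1/n)$.

For $i=\log_2(1/\nu),\dots,1$, call a link *odd* if its flow is an odd multiple of $2^{-i}$. At each node, pair up all but at most one of the odd links. Apply Lemma A.1 with $c=1$, and push $2^{-i}$ units along each segment in one of its two directions. Afterwards all values are multiples of $2^{1-i}$, and they are still at most $q$.

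The direction is chosen as follows. An odd link carries at least $2^{-i}$. At a node with an unpaired odd link, $(Bf-\chi)_v$ is an odd multiple of $2^{-i}$. So the changes to $\Phi$ on the links and at the ends of open trails are linear in the pushes. Each segment sums its own coefficients and picks a direction whose contribution is nonpositive.

The only other changes occur at junctions between distinct segments, and each costs at most $2^{1-i}$. There are at most $2^iq\,\Phi(f)$ odd links, and so at most $2^{i+1}q\,\Phi(f)/d$ such junctions. A stage therefore multiplies $\Phi$ by at most $1+4q/d$.

We may assume $\sigma\le1$. With $d$ a sufficiently large constant times $q\ell/\sigma$, we obtain an integral $f$ with
$$\Phi(f)\le N-k+\sigma N.$$

**Step 3: paths.** Make $f_a$ copies of each arc $a$. At each node, pair the incoming copies and red tokens with the outgoing copies and blue tokens, as far as possible. Exactly $\|Bf-\chi\|_1$ objects stay unpaired.

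Let $k'$ be the number of resulting trails of length less than $2q$ that join two tokens, including trails of length zero. Each joins a red token to a blue one. Every other token falls into one of three cases:

- it is unpaired;
- it lies on a trail that ends at an unpaired copy;
- it shares a trail of length at least $2q$ with one other token.

Each such token accounts for a separate unit of $\Phi(f)$. Thus $N-2k'\le\Phi(f)$, and $k'\ge(k-\sigma N)/2$.

Finally, apply Lemma A.1 with $c=q$ and $d=2q$. Each of the $k'$ trails that has positive length becomes a single segment. Its ends recognize one another, and the lemma supplies the required schedule. ∎
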